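\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SDP}{SDP}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Legendre equivalences of Boltzmann machines up to a change of temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the free energy $A(\beta)$ of a Boltzmann machine, with arbitrary weights and no biases, with the Legendre transform $L(\beta)$ of the free energy of the Gaussian machine with the same weights. For restricted and deep machines with $\pm1$ units we prove that $L(\beta/K_G)\le A(\beta)\le L(\kappa\beta)$ at every size and temperature, where $K_G$ is the real Grothendieck constant and $\kappa\approx1.336$ is explicit. Both constants are optimal. For Hopfield models, meaning positive semidefinite weights, the optimal constants are $\pi/2$ and $\kappa$. If the prior is a product of spheres, each inside one layer, the same bounds hold with a factor $2/\pi$ on the left. For $N$ units, $o(N)$ spheres and weights of bounded operator norm, this factor and $\kappa$ can be removed up to $o(1)$, while the Grothendieck constant cannot.
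\end{abstract}

\pagestyle{plain}
\maketitle

\section{Introduction}

Since the work of Berlin and Kac \cite{BK}, Gaussian and spherical spins have served as solvable substitutes for binary ones. For Boltzmann machines (BMs) with independent random weights, Genovese and Tantari \cite{GT} showed that the two substitutes carry the same information: the spherical free energy is a Legendre transform of the Gaussian one. In particular the free energy of a restricted BM (RBM) with two spherical layers is the minimum of a convex function. They pointed out the contrast with binary RBMs, whose known formulas were of min--max type.

A binary unit is itself a sphere, the unit sphere of $\R$. The Legendre transform of \cite{GT} therefore makes sense for a binary machine, provided each unit has its own variance. It also makes sense for any weights, such as those produced by training. We ask how much of the equivalence survives in this setting.

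The answer is that it survives up to a universal change of temperature, with no error term, and we find the optimal change in both directions. In one direction it is the Grothendieck constant. Thus Grothendieck's inequality, which concerns ground states, is the zero temperature end of an inequality between free energies valid at all temperatures with the same constant.

\subsection{Set up}

A machine with $N$ units is given by a real symmetric $N\times N$ matrix $W$ and has energy
$$
H(x):=-\frac12(x,Wx).
$$
The weights are deterministic and there are no biases. We let $\cW$ be one of the following families, each containing matrices of all sizes.

\begin{itemize}
\item[\bf F1)] \emph{Hopfield models} (HMs): $W$ is positive semidefinite. This is the Hebbian matrix of an arbitrary set of patterns, with its diagonal included.
\item[\bf F2)] \emph{Machines with architecture $\Gamma$}, where $\Gamma$ is a fixed finite simple graph with at least one edge. The units are divided into layers indexed by the vertices of $\Gamma$, possibly empty, and $W_{ab}=0$ unless $a$ and $b$ lie in adjacent layers. A single edge gives the RBMs. A path gives the deep BMs, which form the same family, as one sees by grouping even and odd layers.
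\end{itemize}

Next we define the priors. Split the units into blocks $B_1,\dots,B_k$ of sizes $d_1,\dots,d_k$. Let $\sigma_d$ be the uniform probability on the sphere of radius $\sqrt d$ in $\R^d$, and put $\sigma:=\sigma_{d_1}\otimes\dots\otimes\sigma_{d_k}$. We call $\sigma$ \emph{admissible} if each block lies inside one layer; in case F1) every choice of blocks is admissible. The choice $k=N$ is the \emph{binary prior}, uniform on $\{-1,1\}^N$. The spherical models of \cite{GT} have one block per layer. The free energy is
\begin{equation}\label{eq:A}
A(\beta):=\frac1N\log\int\sigma(dx)\,e^{-\beta H(x)},\qquad\beta\ge0.
\end{equation}

Let $A_\gamma(\theta,\beta)\in(-\infty,\infty]$ be defined in the same way for the centred Gaussian prior with covariance $\theta_i\Id$ on $B_i$. Its Legendre transform is
\begin{equation}\label{eq:L}
L(\beta):=\inf_{\theta_1,\dots,\theta_k>0}\left(A_\gamma(\theta,\beta)+\sum_{i=1}^k\frac{d_i}{2N}\Big(\frac1{\theta_i}+\log\theta_i-1\Big)\right).
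\end{equation}
For $k=2$ this is the transform in \cite[Theorem 1.1]{GT}, with unit radii and without the regularising function. No regularisation is needed here, since the values of $\theta$ for which the Gaussian integral diverges do not affect the infimum. The matrices of both families have non-negative diagonal, so Gaussian integration gives
\begin{equation}\label{eq:Lmin}
L(\beta)=\frac1{2N}\inf_{\Lambda\succ\beta W}\big(\tr\Lambda-N-\log\det(\Lambda-\beta W)\big),
\end{equation}
where $\Lambda$ is diagonal and equal to a constant $1/\theta_i$ on each $B_i$. This is a convex minimisation in $k$ variables. Note that both $A$ and $L$ depend on the blocks.

Two constants enter our results. Put
$$
\OPT(W):=\max_{s\in\{-1,1\}^N}(s,Ws),\qquad \SDP(W):=\max\{\tr(WQ):\ Q\succeq0,\ Q_{aa}=1\text{ for all }a\},
$$
and let $K=K(\cW)\ge1$ be the least constant such that
\begin{equation}\label{eq:K}
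\SDP(W)\le K\OPT(W)\qquad\text{for all }W\in\cW.
\end{equation}
For RBMs, \eqref{eq:K} is Grothendieck's inequality \cite{Gr} and $K$ is by definition the real Grothendieck constant $K_G$. According to \cite{HJM}, $1.773\le K_G\le1.7799$. For HMs, $K=\pi/2$ \cite{Gr,Ne,AN}. For a general architecture, $K$ is at most a universal multiple of the logarithm of the chromatic number of $\Gamma$ \cite{AMMN}.

The second constant is
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{0<m\le1}\frac{m^2}{1-e^{-2h(m)}},\qquad h(m):=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m).
\end{equation}
Here $h(m)$ is the relative entropy of a sign of mean $m$ with respect to a fair sign. The ratio in \eqref{eq:kappa} tends to $1$ as $m\to0$ and equals $4/3$ at $m=1$, so $4/3\le\kappa<\infty$. Numerically $\kappa\approx1.336$, attained at $m\approx0.993$.

\subsection{Main result and organisation of the paper}

The main result is the following comparison, valid for every $N$.

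\begin{theorem}\label{th:main}
Let $\cW$ be as in {\rm F1)} or {\rm F2)}, and let $K=K(\cW)$, $W\in\cW$ and $\beta\ge0$.
\begin{itemize}
\item[i)] For the binary prior,
\begin{equation}\label{eq:main1}
L\Big(\frac\beta K\Big)\le\frac2\pi L\Big(\frac{\pi\beta}{2K}\Big)\le A(\beta)\le L(\kappa\beta).
\end{equation}
\item[ii)] For every admissible prior,
\begin{equation}\label{eq:main2}
\frac2\pi L\Big(\frac\beta K\Big)\le A(\beta)\le L(\kappa\beta).
\end{equation}
\item[iii)] For every admissible prior with $k$ blocks,
\begin{equation}\label{eq:main3}
L\Big(\frac\beta K\Big)-\omega\le A(\beta)\le L(\beta)+\omega,\qquad\omega:=(1+2\beta\|W\|_{op})\Big(\frac kN\Big)^{1/3}.
\end{equation}
\end{itemize}
\end{theorem}

For a binary RBM, \eqref{eq:main1} gives $A(\beta/\kappa)\le L(\beta)\le A(K_G\beta)$. So a convex minimisation locates the whole free energy curve within a factor $\kappa K_G\approx2.4$ in the temperature. For a binary HM it gives $A(\beta)\ge\frac2\pi L(\beta)$, with the same temperature on both sides.

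The constants $K$ and $\kappa$ in the outer terms of \eqref{eq:main1}, and the constant $K$ in \eqref{eq:main3}, cannot be improved even in the thermodynamic limit.

\begin{theorem}\label{th:opt}
Let $\cW$ be as in {\rm F1)} or {\rm F2)}.
\begin{itemize}
\item[i)] If $0<c<K(\cW)$, there are $\beta>0$, an integer $k$ and a sequence of matrices in $\cW$, with $N\to\infty$ and bounded operator norm, such that
$$
\liminf_N\big(L(\beta/c)-A(\beta)\big)>0.
$$
This holds both for the binary prior and for an admissible prior with $k$ blocks of size $N/k$.
\item[ii)] If $0<c<\kappa$, there are $\beta>0$ and a sequence of matrices in $\cW$, with $N\to\infty$ and operator norm $1$, such that for the binary prior
$$
\liminf_N\big(A(\beta)-L(c\beta)\big)>0.
$$
\end{itemize}
\end{theorem}

In particular the equivalence of spherical and Gaussian ensembles can fail once the layers of an RBM are cut into several large spheres. Its worst failure, over all bounded weights and all fixed numbers of spheres, is a change of temperature by exactly $K_G$. We do not claim that \eqref{eq:main2} is optimal for blocks of a fixed size $d\ge2$.

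The lower bound has a formulation without weights, which adds an entropy estimate to the probabilistic form of Grothendieck's inequality.

\begin{corollary}\label{cor}
Let $Q$ be a positive definite $N\times N$ matrix with unit diagonal, and divide $\{1,\dots,N\}$ into two layers. There is a random vector $s\in\{-1,1\}^N$ such that $E[s_as_b]=Q_{ab}/K_G$ for all $a,b$ in different layers, and whose Shannon entropy is at least
$$
N\log2+\frac1\pi\log\det Q.
$$
\end{corollary}

We outline the idea. Both $A$ and $L$ maximise a balance of energy and entropy, the first over laws on the spheres and the second over Gaussian laws. To bound $A$ from below one must turn a Gaussian law into a law on signs. Taking the signs of one Gaussian sample is harmless for the entropy, but does not achieve $K_G$ for the energy. To achieve it we take $n\to\infty$ independent replicas of the Gaussian machine and let each unit be a function of its own $n$ values. The replicas cost $n$ times the Gaussian entropy, so the obvious estimate is useless. However, each unit retains only one bit, and we show that the cost of these bits is bounded independently of $n$ and of the functions chosen. The functions can then be optimised for the energy alone.

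This is done in Section \ref{sec:binary}, which proves the lower bounds in \eqref{eq:main1} and Corollary \ref{cor}. Section \ref{sec:priors} contains the upper bound and the passage to general spheres, completing the proof of Theorem \ref{th:main}. Theorem \ref{th:opt} is proved in Section \ref{sec:opt}.

\subsection{Related literature}

The Legendre duality of spherical and Gaussian spin glasses was established in \cite{GT0} for the Sherrington--Kirkpatrick energy and in \cite{GT} for HMs and RBMs. The bipartite spherical model is also studied in \cite{AC,BL}, and Gaussian--spherical RBMs with a prescribed spectrum in \cite{DF}. For Gaussian weights, the limiting free energy of non-convex multi-species models has recently been identified, for centred Ising spins in \cite{CIM} and for spherical spins in \cite{CM}. These exact results rely on the law of the weights, or on a prior that allows the energy to be diagonalised.

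For arbitrary weights, the closest works come from variational inference. Wainwright and Jordan \cite{WJ} bound the free energy of any binary model from above by a log-determinant programme, using the fact that Gaussian laws maximise entropy at given covariance. Our upper bound is of the same kind. Theirs keeps the temperature fixed and has an extensive error already at $\beta=0$. Relaxations based on the von Neumann entropy are studied by Beyler and Bach \cite{BB}, who leave approximation guarantees for them open.

Li and Risteski \cite{LR} introduced the idea of rounding a semidefinite solution while controlling the entropy of the resulting signs. They obtain an entropy of at least a small constant times $N$, and they approximate the logarithm of the unnormalised partition function, $N(A+\log2)$, within a factor of the order of the logarithm of the chromatic number. Such an estimate does not resolve $A$ when $A$ is small compared with $\log 2$. Theorem \ref{th:main} bounds $A$ itself, is an equality at $\beta=0$ and has optimal constants. The energy of a binary RBM is also a decoupled Rademacher chaos of order two, for which Lata{\l}a \cite{La} gave two-sided moment and tail estimates up to unspecified universal constants.

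Two ingredients of our proof have known origins. Raghavendra and Steurer \cite{RS} and Naor and Regev \cite{NR} showed that rounding through Gaussian projections of large dimension achieves $K_G$, and Lemma \ref{lem:energy} is a version of their idea. Kindler, O'Donnell and Witmer \cite{KOW}, in the line of Borell's theorem \cite{Bo}, proved that half-spaces are the most informative Boolean functions of given mean in Gaussian space. Lemma \ref{lem:bit} could be reduced to dimension one by their theorem. We prove it directly, with the martingale that Eldan \cite{El} used for noise stability.

\section{Free energy of binary models}\label{sec:binary}

We write $D(\mu|\nu)$ for the relative entropy, and $D(x|\nu)$ when $\mu$ is the law of a random vector $x$. We use freely its chain rule, and the fact that it does not increase when the same Markov kernel is applied to both arguments (data processing). For a positive definite matrix $Q$ we set
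$$
S(Q):=-\frac12\log\det Q,
$$
with $S(Q)=\infty$ if $Q$ is singular and positive semidefinite. The main result of this section is the following.

\begin{theorem}\label{th:round}
Let $W\in\cW$, let $Q$ be positive definite with unit diagonal, and let $\sigma$ be the binary prior. There is a random vector $s\in\{-1,1\}^N$ such that
$$
E(s,Ws)\ge\frac1K\tr(WQ),\qquad D(s|\sigma)\le\frac2\pi S(Q).
$$
\end{theorem}

We first record the variational formulas that connect this statement to the free energies. They hold for any choice of blocks. The Gibbs principle reads
\begin{equation}\label{eq:gibbs}
NA(\beta)=\max_x\Big(\frac\beta2E(x,Wx)-D(x|\sigma)\Big),
\end{equation}
where the maximum is over random vectors and is attained at the Gibbs distribution. Let $\cQ$ be the set of positive definite matrices $Q$ with $\sum_{a\in B_i}Q_{aa}=d_i$ for every $i$.

\begin{lemma}\label{lem:dual}
It holds that
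\begin{equation}\label{eq:Lmax}
NL(\beta)=\max_{Q\in\cQ}\Big(\frac\beta2\tr(WQ)-S(Q)\Big).
\end{equation}
Moreover $L$ is convex and non-decreasing on $[0,\infty)$, and $L(0)=0$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be as in \eqref{eq:Lmin}, $P:=\Lambda-\beta W$ and $Q\in\cQ$. The eigenvalues of $PQ$ are positive and $\tr(\Lambda Q)=\tr\Lambda$, so
$$
\log\det P+\log\det Q\le\tr(PQ)-N=\tr\Lambda-\beta\tr(WQ)-N.
$$
This gives the inequality $\ge$ in \eqref{eq:Lmax}. The function minimised in \eqref{eq:Lmin} is $\tr P-\log\det P$ plus a constant. It has compact sublevel sets in the positive definite cone, so the infimum is attained. Stationarity at the minimiser says that $P^{-1}\in\cQ$, and $Q=P^{-1}$ gives equality above.

By \eqref{eq:Lmax}, $L$ is convex. Since $\tr Q=N$ we have $S(Q)\ge0=S(\Id)$, so $L(0)=0$. Taking $Q=\Id$ gives $L\ge0$, and monotonicity follows from convexity.
\end{proof}

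Next we estimate the entropy of a single bit. The bound does not depend on the dimension $n$. Below, $g$ is a standard Gaussian vector in $\R^n$.

\begin{lemma}\label{lem:bit}
Let $f:\R^n\to\{-1,1\}$ be measurable with $Ef(g)=0$, and put $u(t,y):=Ef(y+\sqrt{1-t}\,g)$. Then for $0\le t<1$
$$
Eh\big(u(t,\sqrt t\,g)\big)\le-\frac1\pi\log(1-t).
$$
\end{lemma}

\begin{proof}
We start by showing that every measurable $F:\R^n\to\{-1,1\}$ with $m:=EF(g)\in(-1,1)$ satisfies
\begin{equation}\label{eq:level1}
\|E[gF(g)]\|^2\le\frac2\pi(1-m^2).
\end{equation}
Fix a unit vector $v$, put $\xi:=(v,g)$ and choose $r\in\R$ with $E\sgn(\xi-r)=m$. Since $(\xi-r)(\sgn(\xi-r)-F(g))\ge0$ pointwise,
$$
E[\xi F(g)]\le E[\xi\sgn(\xi-r)]=\sqrt{2/\pi}\,e^{-r^2/2}.
$$
Moreover $|m|=P(|\xi|\le|r|)$. So $m^2$ is the standard Gaussian measure of the square $[-|r|,|r|]^2$, which lies in the disc of radius $\sqrt2|r|$. Hence $m^2\le1-e^{-r^2}$, and \eqref{eq:level1} follows by optimising over $v$.

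For $t<1$ the function $u$ is smooth, takes values in $(-1,1)$ and solves $\partial_tu+\frac12\Delta u=0$. Also $\nabla u(t,y)=(1-t)^{-1/2}E[gf(y+\sqrt{1-t}\,g)]$, so \eqref{eq:level1} gives
$$
\|\nabla u\|^2\le\frac2\pi\,\frac{1-u^2}{1-t}.
$$
Let $(b_t)$ be a standard Brownian motion in $\R^n$ and $M_t:=u(t,b_t)$. Then $M_0=0$. Since $h(0)=0$ and $h''(m)=1/(1-m^2)$, It\^o's formula shows that
$$
h(M_t)-\int_0^t\frac{\|\nabla u(\tau,b_\tau)\|^2}{2(1-M_\tau^2)}\,d\tau
$$
is a local martingale starting from zero. The integrand lies between $0$ and $1/(\pi(1-\tau))$, and $0\le h\le\log2$. So this local martingale is bounded on compact subintervals of $[0,1)$ and has mean zero. Therefore $Eh(M_t)\le\int_0^t\frac{d\tau}{\pi(1-\tau)}$, as claimed.
\end{proof}

Now we introduce the replicas. Let $Q$ be as in Theorem \ref{th:round}, and let $g^1,\dots,g^n$ be independent centred Gaussian vectors in $\R^N$ with covariance $Q$. The values seen by the unit $a$ form a standard Gaussian vector
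$$
X_a:=(g_a^1,\dots,g_a^n)\in\R^n.
$$
A \emph{local rule} is a family of measurable functions $f_a:\R^n\to\{-1,1\}$ with $Ef_a(g)=0$. It defines the signs $s_a:=f_a(X_a)$.

\begin{lemma}\label{lem:entropy}
For every $n$ and every local rule, $D(s|\sigma)\le\frac2\pi S(Q)$.
\end{lemma}

\begin{proof}
By the chain rule and the convexity of $h$,
$$
D(s|\sigma)=\sum_{a=1}^NEh\big(E[s_a\,|\,s_1,\dots,s_{a-1}]\big)\le\sum_{a=1}^NEh\big(E[s_a\,|\,X_1,\dots,X_{a-1}]\big).
$$
Let $1-t_a\in(0,1]$ be the conditional variance of $g^1_a$ given $g^1_1,\dots,g^1_{a-1}$, so that $\det Q=\prod_a(1-t_a)$. Gaussian regression in each replica gives $X_a=Y_a+\sqrt{1-t_a}\,Z_a$. Here $Y_a$ is a linear function of $X_1,\dots,X_{a-1}$ with covariance $t_a\Id$, and $Z_a$ is a standard Gaussian vector independent of them. Thus $E[s_a\,|\,X_1,\dots,X_{a-1}]=u(t_a,Y_a)$, where $u$ is associated with $f_a$ as in Lemma \ref{lem:bit}. That lemma bounds the $a$-th term by $-\frac1\pi\log(1-t_a)$, and we sum over $a$.
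\end{proof}

It remains to choose the rule. After discretisation this is the ground state problem of a larger machine in the same family.

\begin{lemma}\label{lem:energy}
For every $\e>0$ there are $n$ and a local rule with $E(s,Ws)\ge(\tr(WQ)-\e)/K$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_\ell$ be a $\delta$-net of the unit sphere of $\R^n$, with $\delta<1$. For $y\ne0$ let $p(y)$ be the first index that maximises $|(y,v_p)|$. Put $\varphi_p(y):=\sgn(y,v_p)$ if $p=p(y)$, and $\varphi_p(y):=0$ otherwise. Each $\varphi_p$ is odd, and the unit vector $v(y):=\sum_p\varphi_p(y)v_p$ is within $\delta$ of $y/\|y\|$.

By the law of large numbers and bounded convergence,
$$
\lim_{n\to\infty}E\frac{(X_a,X_b)}{\|X_a\|\|X_b\|}=Q_{ab}.
$$
So we can fix $n$ large and $\delta$ small such that
\begin{equation}\label{eq:approx}
\sum_{a,b}W_{ab}\,E\big(v(X_a),v(X_b)\big)\ge\tr(WQ)-\e.
\end{equation}
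Define a machine whose units are the pairs $(a,p)$, with weights
$$
\widetilde W_{(a,p),(b,q)}:=W_{ab}\,E[\varphi_p(X_a)\varphi_q(X_b)].
$$
For every real vector $\tau=(\tau_{a,p})$ we have
\begin{equation}\label{eq:lift}
(\tau,\widetilde W\tau)=E(y,Wy),\qquad\text{where }y_a:=\sum_p\tau_{a,p}\varphi_p(X_a).
\end{equation}
We claim that $\widetilde W\in\cW$. In case F1) this follows from \eqref{eq:lift}. In case F2) it suffices to place $(a,p)$ in the layer of $a$.

Attach the vector $v_p$ to the unit $(a,p)$. The Gram matrix of these vectors has unit diagonal, so $\SDP(\widetilde W)$ is at least the left side of \eqref{eq:approx}. By \eqref{eq:K} there are signs $\tau_{a,p}$ with $(\tau,\widetilde W\tau)\ge(\tr(WQ)-\e)/K$. The functions $f_a:=\sum_p\tau_{a,p}\varphi_p$ are odd and take values $\pm1$ away from the origin, so they form a local rule. We conclude by \eqref{eq:lift}.
\end{proof}

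\begin{proof}[Proof of Theorem \ref{th:round}]
The laws $\mu$ on $\{-1,1\}^N$ with $D(\mu|\sigma)\le\frac2\pi S(Q)$ form a compact convex set $\mathcal M_Q$. By Lemmas \ref{lem:entropy} and \ref{lem:energy}, the maximum of $E_\mu(s,Ws)$ over $\mathcal M_Q$ is at least $(\tr(WQ)-\e)/K$ for every $\e>0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in \eqref{eq:main1}]
For the binary prior, $\cQ$ consists of the positive definite matrices with unit diagonal. By \eqref{eq:gibbs} and Theorem \ref{th:round}, for every $Q\in\cQ$
$$
NA(\beta)\ge\frac\beta{2K}\tr(WQ)-\frac2\pi S(Q).
$$
Maximising over $Q$ and using \eqref{eq:Lmax} gives $A(\beta)\ge\frac2\pi L(\frac{\pi\beta}{2K})$. This is at least $L(\beta/K)$, because $L$ is convex and $L(0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
As $\mu$ ranges over $\mathcal M_Q$, the arrays $(E_\mu[s_as_b])$, with $a$ in the first layer and $b$ in the second, form a compact convex set. If it did not contain $(Q_{ab}/K_G)$, a strictly separating linear functional would provide the weights of an RBM that contradicts Theorem \ref{th:round}. Finally, the Shannon entropy of $\mu$ is $N\log2-D(\mu|\sigma)$.
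\end{proof}

\section{Legendre equivalences of spherical priors}\label{sec:priors}

In this section $\sigma$ is any admissible prior, the binary one included. The indices $a,b$ refer to units and $i,j$ to blocks. We write $x^{(i)}\in\R^{d_i}$ for the restriction of $x$ to $B_i$, and $W^{(ij)}$ for the corresponding blocks of a matrix. By admissibility
\begin{equation}\label{eq:diag}
W^{(ii)}\succeq0\qquad\text{for all }i;
\end{equation}
in case F2) these blocks vanish.

Let $\gamma$ be the standard Gaussian measure in the relevant dimension. Let $R_d$ have the law of $\|g\|/\sqrt d$, with $g$ standard Gaussian in $\R^d$. Multiplication by an independent copy of $R_d$ maps $\sigma_d$ to $\gamma$, and radial projection maps $\gamma$ to $\sigma_d$. Since Gaussian laws maximise differential entropy at given covariance, every random vector $y\in\R^d$ with $E\|y\|^2=d$ satisfies
\begin{equation}\label{eq:maxent}
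S\big(E[yy^T]\big)\le S(\Cov y)\le D(y|\gamma).
\end{equation}

We begin with an estimate on a single sphere, which is where $\kappa$ enters.

\begin{lemma}\label{lem:sphere}
Let $x$ be a random point of the sphere of radius $\sqrt d$ in $\R^d$, with mean $m$. Then
$$
S\big(E[xx^T]-\kappa^{-1}mm^T\big)\le D(x|\sigma_d).
$$
\end{lemma}

\begin{proof}
For $d=1$ the claim reads $1-m^2/\kappa\ge e^{-2h(m)}$, which follows from \eqref{eq:kappa}.

For $d\ge2$ we have $(ER_d)^2\ge3/4\ge1/\kappa$. Indeed $(ER_2)^2=\pi/4$ and $(ER_3)^2=8/(3\pi)$, while the Gaussian Poincar\'e inequality gives $\Var\|g\|\le1$ and hence $(ER_d)^2\ge1-1/d$. Put $y:=R_dx$, with $R_d$ independent of $x$. Then $E\|y\|^2=d$ and
$$
\Cov y=E[xx^T]-(ER_d)^2mm^T\preceq E[xx^T]-\kappa^{-1}mm^T.
$$
Since $S$ is decreasing, the claim follows from \eqref{eq:maxent} and the data processing bound $D(y|\gamma)\le D(x|\sigma_d)$.
\end{proof}

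The same constant works for any number of spheres.

\begin{lemma}\label{lem:tensor}
Let $x$ be a random vector with $D(x|\sigma)<\infty$ and put $M:=E[xx^T]$. Define $Q$ by $Q^{(ii)}:=M^{(ii)}$ and $Q^{(ij)}:=\kappa^{-1}M^{(ij)}$ for $i\ne j$. Then $Q\in\cQ$ and $S(Q)\le D(x|\sigma)$.
\end{lemma}

\begin{proof}
Let $\eta_1,\dots,\eta_k$ be independent signs of mean $\kappa^{-1/2}$, independent of $x$, and put $z^{(i)}:=\eta_ix^{(i)}$. Then $Q=E[zz^T]$ and $\tr Q^{(ii)}=d_i$.

Let $\nu_i$ be the conditional law of $x^{(i)}$ given $(x^{(j)})_{j<i}$, and let $m_i$ and $T_i$ be its mean and its matrix of second moments. The conditional covariance of $z^{(i)}$ given $(x^{(j)},\eta_j)_{j<i}$ is
$$
C_i:=T_i-\kappa^{-1}m_im_i^T.
$$
By the convexity of $S$, Lemma \ref{lem:sphere} and the chain rule,
\begin{equation}\label{eq:chain}
\sum_iS(EC_i)\le\sum_iES(C_i)\le\sum_iED(\nu_i|\sigma_{d_i})=D(x|\sigma).
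\end{equation}
In particular each $EC_i$ is positive definite.

Let $\Sigma_i$ be the matrix of second moments of the residual in the least squares linear regression of $z^{(i)}$ on $(z^{(j)})_{j<i}$. The linear predictor is a function of $(x^{(j)},\eta_j)_{j<i}$, so $\Sigma_i\succeq EC_i$. The $\Sigma_i$ are the successive Schur complements of $Q$. Hence $Q$ is positive definite and $S(Q)=\sum_iS(\Sigma_i)\le\sum_iS(EC_i)$. We conclude by \eqref{eq:chain}.
\end{proof}

We can now complete the proof of Theorem \ref{th:main}.

\begin{proof}[Proof of the upper bounds in \eqref{eq:main1} and \eqref{eq:main2}]
Apply Lemma \ref{lem:tensor} to a sample $x$ of the Gibbs distribution. By \eqref{eq:diag},
$$
\kappa\tr(WQ)=\tr(WM)+(\kappa-1)\sum_i\tr\big(W^{(ii)}M^{(ii)}\big)\ge\tr(WM).
$$
Therefore
$$
NA(\beta)=\frac\beta2\tr(WM)-D(x|\sigma)\le\frac{\kappa\beta}2\tr(WQ)-S(Q)\le NL(\kappa\beta).\qedhere
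$$
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main2}]
Let $Q\in\cQ$ be the maximiser in \eqref{eq:Lmax} at inverse temperature $\beta/K$. A symmetric $d\times d$ matrix of trace $d$ has unit diagonal in some orthonormal basis: by continuity its quadratic form equals $1$ at some unit vector, and one continues by induction on the orthogonal complement. An orthogonal change of coordinates inside each block preserves $\sigma$, $\cQ$, $A$ and $L$. By admissibility it also keeps $W$ in $\cW$. So we may assume that $Q$ has unit diagonal, and we take the signs $s$ given by Theorem \ref{th:round}.

Let $w$ have law $\sigma$. If $a\in B_i$, the product of $w_a$ and an independent $R_{d_i}$ is standard Gaussian. Since $ER_{d_i}\le1$, we get $E|w_a|\ge\sqrt{2/\pi}$. We can thus choose independent signs $\eta_a$ with $E\eta_a\,E|w_a|=\sqrt{2/\pi}$. Taking $s$, $w$ and $\eta$ independent, we set
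$$
x_a:=\eta_a|w_a|s_a.
$$
If $s$ were uniform, $x$ would have law $\sigma$. So by data processing $D(x|\sigma)\le\frac2\pi S(Q)$.

Given $s$, the blocks of $x$ are independent and $E[x|s]=\sqrt{2/\pi}\,s$. By \eqref{eq:diag} the form $(x,Wx)$ is convex in each block, so Jensen's inequality gives $E(x,Wx)\ge\frac2\pi E(s,Ws)$. By \eqref{eq:gibbs},
$$
NA(\beta)\ge\frac2\pi\Big(\frac\beta{2K}\tr(WQ)-S(Q)\Big)=\frac2\pi NL(\beta/K).\qedhere
$$
\end{proof}

For large spheres we use the concentration of the norm, as in the usual equivalence of ensembles. Only the large eigenvalues of the Gaussian covariance obstruct it, and we handle them with \eqref{eq:K}.

\begin{proof}[Proof of \eqref{eq:main3}]
Put $\delta:=(k/N)^{1/3}\le1$. If $E\|x\|^2=E\|z\|^2=N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|E(x,Wx)-E(z,Wz)|=|E(x-z,W(x+z))|\le2\|W\|_{op}\sqrt{NE\|x-z\|^2}.
\end{equation}

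We start with the upper bound. Let $x$ have the Gibbs distribution and put $z^{(i)}:=R_{d_i}x^{(i)}$, with factors independent of each other and of $x$. By \eqref{eq:maxent} and data processing, $Q:=E[zz^T]$ belongs to $\cQ$ and $S(Q)\le D(x|\sigma)$. Moreover
$$
E\|x-z\|^2=\sum_id_iE(R_{d_i}-1)^2\le\sum_id_iE(R_{d_i}^2-1)^2=2k.
$$
By \eqref{eq:gibbs}, \eqref{eq:Lmax} and \eqref{eq:CS}, $A(\beta)\le L(\beta)+\beta\|W\|_{op}\sqrt{2k/N}\le L(\beta)+\omega$.

For the lower bound take $Q\in\cQ$ and write $Q=Q'+Q''$, where $Q'$ is obtained by replacing each eigenvalue $q$ of $Q$ by $\min(q,1/\delta)$. Then $Q''\succeq0$. Since $\tr Q=N$ and $\log t\le t$,
$$
S(Q')\le S(Q)+\frac{N\delta}2.
$$
Let $V$ be diagonal with entries $\sqrt{Q''_{aa}}$. Then $Q''=VCV$ for some $C\succeq0$ with unit diagonal, and $VWV\in\cW$. By \eqref{eq:K} there is a vector $m=Vs$, with $s\in\{-1,1\}^N$, such that
\begin{equation}\label{eq:m}
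(m,Wm)\ge\frac1K\tr(WQ''),\qquad\|m^{(i)}\|^2=\tr (Q'')^{(ii)}\quad\text{for all }i.
\end{equation}
Put $\Sigma:=Q'$ if $\tr(WQ')\ge0$, and let $\Sigma$ be the diagonal part of $Q'$ otherwise. In both cases $\Sigma$ has the diagonal of $Q'$, and
$$
0\prec\Sigma\preceq\delta^{-1}\Id,\qquad\tr(W\Sigma)\ge\frac1K\tr(WQ'),\qquad S(\Sigma)\le S(Q').
$$
Here we used $K\ge1$, the sign of the diagonal of $W$ and Hadamard's inequality.

Let $z$ be Gaussian with mean $m$ and covariance $\Sigma$. Then $E\|z^{(i)}\|^2=d_i$, so $D(z|\gamma)=S(\Sigma)$. Also $E(z,Wz)\ge\tr(WQ)/K$. Put $x^{(i)}:=\sqrt{d_i}\,z^{(i)}/\|z^{(i)}\|$. By data processing $D(x|\sigma)\le S(Q)+N\delta/2$. Furthermore
$$
E\|x^{(i)}-z^{(i)}\|^2\le\frac{\Var\|z^{(i)}\|^2}{d_i}=\frac{2\tr\big((\Sigma^{(ii)})^2\big)+4(m^{(i)},\Sigma^{(ii)}m^{(i)})}{d_i}\le\frac4\delta,
$$
so $E\|x-z\|^2\le4k/\delta=4N\delta^2$. By \eqref{eq:gibbs} and \eqref{eq:CS},
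$$
NA(\beta)\ge\frac\beta{2K}\tr(WQ)-S(Q)-\frac{N\delta}2-2\beta\|W\|_{op}N\delta.
$$
Maximising over $Q$ concludes the proof.
\end{proof}

This argument also shows why no change of temperature appears in \cite{GT}. If the blocks are the two layers of an RBM, we may take $m^{(1)}$ and $m^{(2)}$ along a top pair of singular vectors of $W^{(12)}$. By the Cauchy--Schwarz inequality \eqref{eq:m} then holds with $1$ in place of $K$, and the proof gives $|A(\beta)-L(\beta)|\le\omega$.

\section{Optimality of the constants}\label{sec:opt}

The two constants are forced by different regimes. The constant $K$ is needed for frustrated machines at low temperature, and $\kappa$ for the mean field ferromagnet at a finite temperature. We write $J_d$ for the $d\times d$ matrix with all entries equal to $1$.

\begin{proof}[Proof of Theorem \ref{th:opt}]
We start with i). Since $c<K$, there are a matrix $W_0\in\cW$, of some size $k$, and $\e\in(0,1)$ such that
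$$
(1-\e)\SDP(W_0)>c\OPT(W_0).
$$
For $d\ge1$ put $N:=kd$ and $W:=W_0\otimes J_d/d$. Then $W\in\cW$ and $\|W\|_{op}=\|W_0\|_{op}$. Let $B_i$ consist of the $d$ copies of the $i$-th unit of $W_0$. We treat together the binary prior and the admissible prior with blocks $B_1,\dots,B_k$.

On the support of either prior, the averages $t_i:=d^{-1}\sum_{a\in B_i}x_a$ lie in $[-1,1]$. The form $(t,W_0t)$ is convex in each coordinate, so $(x,Wx)=d\,(t,W_0t)\le d\OPT(W_0)$. Hence $A(\beta)\le\beta\OPT(W_0)/(2k)$.

Let $Q_0$ attain $\SDP(W_0)$ and put $Q:=(1-\e)Q_0\otimes J_d+\e\Id$. This matrix has unit diagonal, so it belongs to $\cQ$ for both priors. It satisfies $\tr(WQ)\ge(1-\e)d\SDP(W_0)$ and $\det Q\ge\e^N$. By \eqref{eq:Lmax},
$$
L(\beta/c)-A(\beta)\ge\frac\beta{2ck}\Big((1-\e)\SDP(W_0)-c\OPT(W_0)\Big)+\frac12\log\e.
$$
The right side does not depend on $d$ and is positive for $\beta$ large.

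We turn to ii). Since $L$ is non-decreasing, we may assume $1<c<\kappa$. In case F1) take $W:=J_N/N$. In case F2) put $N/2$ units in each of two adjacent layers, and give weight $2/N$ to every pair of units in different layers. In both cases $W$ has norm $1$ and rank at most $2$. Testing \eqref{eq:gibbs} with independent signs of mean $m$ gives
$$
A(\beta)\ge\frac{\beta m^2}2-h(m).
$$
For $b>0$ take $\Lambda=\lambda\Id$ with $\lambda>b$ in \eqref{eq:Lmin}. Letting $N\to\infty$ and then $\lambda\downarrow b$ gives
$$
\limsup_NL(b)\le\frac12(b-1-\log b).
$$
By \eqref{eq:kappa} there is $m\in(0,1]$ with $0<1-m^2/c<e^{-2h(m)}$. Choose $b:=(1-m^2/c)^{-1}$ and $\beta:=b/c$, so that $\beta m^2=b-1$. Then
$$
\liminf_N\big(A(\beta)-L(c\beta)\big)\ge\frac12\log b-h(m)>0.\qedhere
$$
\end{proof}

\end{document}
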